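\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}
\def\F{\mathcal F}\def\X{\mathcal X}\def\dd{\mathrm d}\def\ep{\varepsilon}

\title{\bf Transportation Cost Inequalities for Neutral Delay SDEs beyond the Uniform Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask whether the uniform metric can be strengthened in the quadratic transportation cost inequality of Bao and Yuan for neutral functional SDEs. We consider scalar equations with a contractive neutral term $g(X(t-\tau))$, Lipschitz data and bounded, uniformly elliptic noise, on a time interval longer than the delay. If $g$ has a corner, the $L^p$ inequality fails for every $p>1$ under every H\"older, $q$-variation or modulus-of-continuity metric. For additive noise we find the threshold: under the $\alpha$-H\"older metric, $\alpha<1/2$, the quadratic inequality holds if $g'$ is $\gamma$-H\"older with $\gamma>2\alpha$, and it can fail if $\gamma<2\alpha$. For the simplest equation with a corner, the optimal power of a small entropy in a bound on the squared Wasserstein distance is $\max\{1/2,1-2\alpha\}+o(1)$.
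\end{abstract}

\section{Introduction}

Consider a measurable space $E$ with a jointly measurable distance $d$, which may take the value $+\infty$. For $p\ge1$ and probability measures $\mu,\nu$ on $E$, put
\[
W_{p,d}(\mu,\nu):=\inf_\pi\Big\{\int d^p(x,y)\,\pi(\dd x,\dd y)\Big\}^{1/p},
\qquad
H(\nu|\mu):=\int\log\frac{\dd\nu}{\dd\mu}\,\dd\nu .
\]
Here $\pi$ runs over the couplings of $\mu$ and $\nu$, and $H(\nu|\mu):=+\infty$ unless $\nu\ll\mu$. The notation $\mu\in T_p(C)$ stands for the transportation cost inequality (TCI)
\[
W_{p,d}^2(\mu,\nu)\le 2C\,H(\nu|\mu)\quad\text{for all }\nu .
\]
It becomes stronger as $p$ or $d$ increases.

Talagrand \cite{T} proved $T_2$ for Gaussian measures, and Feyel and \"Ust\"unel \cite{FU} proved it on Wiener space under the Cameron--Martin metric. For diffusions, Djellout, Guillin and Wu \cite{DGW} obtained $T_2$ under the $L^2$ metric, and Wu and Zhang \cite{WZ}, \"Ust\"unel \cite{U} and Pal \cite{P} obtained it under the uniform metric. Bao and Yuan \cite{BY} extended the uniform result to neutral functional SDEs
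\[
\dd[X(t)-G(X_t)]=b(X_t)\dd t+\sigma(X_t)\dd W(t)
\]
with a contractive $G$. Bao, Wang and Yuan \cite{BWY} added explicit constants and random initial data.

Without a neutral term, stronger metrics are available. For additive noise, see \cite[Proposition 5.4]{DGW} for the Cameron--Martin metric and Riedel \cite[Theorem 2.2]{R} for $q$-variation metrics. For path-dependent Lipschitz coefficients with bounded $\sigma$, Bayraktar and Lim \cite[Theorem 3.2]{BL} recently proved $T_2$ for a semimartingale distance. By L\'epingle's inequality \cite{Le}, their result gives $T_2$ under the $q$-variation metric for every $q>2$. To our knowledge, the corresponding question for neutral equations has not been settled in either direction.

We answer it for scalar equations with $G(X_t)=g(X(t-\tau))$ on $[0,T]$, $T>\tau$, under the Lipschitz and ellipticity assumptions (A1)--(A3) below.
\begin{enumerate}
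\item[(i)] If $g$ has a corner, then $T_p$ fails for every $p>1$ under every metric that controls oscillations in the sense of \eqref{osc}. This covers all $q$-variation metrics and all moduli of continuity, however weak (Theorem \ref{corner}). So none of these can replace the uniform metric in \cite[Theorem 2.3]{BY}, however small the contraction constant is.
\item[(ii)] Let $\sigma\equiv1$. If $g\in C^1$, then $T_2$ holds for some modulus of continuity. If $g'$ is $\gamma$-H\"older, then $T_2$ holds under the $\alpha$-H\"older metric for all $\alpha<\gamma/2$ (Theorem \ref{pos}). For each $\gamma\in(0,1)$ the bound $\gamma/2$ cannot be raised (Theorem \ref{nec} and Example \ref{weier}).
\item[(iii)] For $\dd[X(t)-\kappa|X(t-1)|]=\dd W(t)$ on $[0,2]$ with zero initial segment, and $\alpha<1/2$, the largest squared $W_2$ distance under the $\alpha$-H\"older metric at entropy at most $h$ is $h^{\max\{1/2,1-2\alpha\}+o(1)}$ as $h\to0$ (Example \ref{rate}).
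\end{enumerate}

The lower bounds hold for all couplings, not just the Girsanov coupling used in \cite{BY}. The reason for them is that the small increments of the path near time $t+\tau$, compared with those near time $t$, reveal on which side of the corner $X(t)$ lies. A perturbation with controlled oscillations hardly changes these increments, so it hardly changes the time spent above the corner.

In (ii) we have only a local Lipschitz bound on the solution map. For such maps the contraction principles of Riedel \cite{R} and of Gasteratos and Jacquier \cite{GJ} yield $T_{2-\ep}$ or a modified inequality. We reach $T_2$ by adding a transport step that shrinks one suitably chosen Schauder coefficient of the noise.

Section 2 proves (i), and Section 3 proves (ii) and (iii).

\section{Failure of TCIs for Neutral Delay SDEs}

Fix $T>\tau>0$, and equip $\mathscr C:=C([-\tau,0];\R)$ with the uniform norm. For a path $x$ on $[-\tau,T]$, write $x_t:=x(t+\cdot)\in\mathscr C$. Let $W$ be a real Brownian motion on a filtered probability space $(\Omega,\F,\{\F_t\},\P)$, and consider
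\begin{equation}\label{sde}
\begin{cases}
\dd[X(t)-g(X(t-\tau))]=b(X_t)\dd t+\sigma(X_t)\dd W(t),\quad t\in[0,T],\\
X_0=\xi\in\mathscr C.
\end{cases}
\end{equation}
We assume that
\begin{enumerate}
\item[(A1)] $g(0)=0$ and $|g(z)-g(z')|\le\kappa|z-z'|$ for some $\kappa\in(0,1)$;
\item[(A2)] $b,\sigma:\mathscr C\to\R$ are Lipschitz, and $0<\sigma_0\le\sigma\le\sigma_1<\infty$;
\item[(A3)] $\xi$ is Lipschitz.
\end{enumerate}
Then \eqref{sde} has a unique solution, and $X^*:=1+\sup_{[-\tau,T]}|X|$ has all moments. Let $\P_\xi$ be the law of $X$ on
\[
\X:=\{x\in C([0,T];\R):x(0)=\xi(0)\}.
\]
Paths in $\X$ are extended to $[-\tau,0]$ by $\xi$. By \cite[Theorem 2.3]{BY}, $\P_\xi$ satisfies $T_2$ under the uniform metric. The letter $C$ denotes a positive constant that may change from line to line, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

For $u\in C([0,T];\R)$, let $u(J)$ be its increment over an interval $J$, and set
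\[
V_n(u):=\sup\frac1n\sum_{i=1}^n|u(J_i)|,
\]
where $J_1,\dots,J_n\subset[0,T]$ are non-overlapping and may be degenerate. Thus $nV_n$ is Chanturia's modulus of variation \cite{Ch}. We say that a Borel measurable metric $d:\X\times\X\to[0,\infty]$ \emph{controls oscillations} if there are positive numbers $\theta_n\to0$ such that
\begin{equation}\label{osc}
V_n(x-y)\le\theta_n\,d(x,y),\qquad x,y\in\X,\ n\ge1 .
\end{equation}
In particular $\|x-y\|_\infty\le\theta_1d(x,y)$.

\begin{rem}
The uniform metric satisfies the inequality in \eqref{osc} with $\theta_n=2$. The $q$-variation metric, $1\le q<\infty$, satisfies it with $\theta_n=n^{-1/q}$. Call a non-decreasing $\omega:(0,T]\to(0,\infty)$ with $\omega(0+)=0$ a \emph{modulus}, and put
\[
d_\omega(x,y):=[x-y]_\omega,\qquad [u]_\omega:=\sup_{0\le s<t\le T}\frac{|u(t)-u(s)|}{\omega(t-s)}.
\]
At most $\sqrt n$ of the $J_i$ are longer than $T/\sqrt n$, so $d_\omega$ satisfies \eqref{osc} with $\theta_n=\omega(T/\sqrt n)+\omega(T)/\sqrt n$. By the Arzel\`a--Ascoli theorem, every measurable norm whose unit ball is relatively compact in $C([0,T];\R)$ is therefore covered as well. For $\omega(h)=h^\alpha$ we write $d_\alpha$ and $[\cdot]_\alpha$.
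\end{rem}

We need three lemmas. The first is a form of the usual linearization of a TCI, see \cite{OV}.

\begin{lem}\label{lin}
Let $p\in(1,2]$, $p':=p/(p-1)$ and $\mu\in T_p(C_0)$ under $d$. Let $F\in L^1(\mu)$, and let $\Gamma,K\ge0$ be measurable, with $K\in L^q(\mu)$ for all $q<\infty$. Suppose that
\[
|F(y)-F(x)|\le\Gamma(x)\,d+K(x)\min\{d,d^2\}\quad\text{whenever } d=d(x,y)<\infty .
\]
Then $\mu(|F-\mu(F)|)\le\sqrt{2C_0}\,\|\Gamma\|_{p'}$.
\end{lem}

\begin{proof}
Let $\psi$ be $\operatorname{sgn}(F-\mu(F))$ minus its mean, and let $\nu:=(1+\ep\psi)\mu$ with $0<\ep<1/2$. Then $H(\nu|\mu)\le\ep^2\mu(\psi^2)\le\ep^2$ and $\nu(F)-\mu(F)=\ep\mu(|F-\mu(F)|)$. Fix $s\in(1,p)$, so that $\min\{d,d^2\}\le d^s$. Integrating the hypothesis against almost optimal couplings and using the H\"older inequality, we get
\[
\ep\mu(|F-\mu(F)|)\le\|\Gamma\|_{p'}\sqrt{2C_0}\,\ep+\|K\|_{p/(p-s)}(\sqrt{2C_0}\,\ep)^s .
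\]
Divide by $\ep$ and let $\ep\to0$.
\end{proof}

Put $a:=\min\{\tau,T-\tau\}$. By (A1) and (A3), $t\mapsto g(\xi(t-\tau))$ is Lipschitz. Hence on $[0,a]$ the solution is an It\^o process:
\begin{equation}\label{ito}
\dd X(t)=\tilde b(t)\dd t+\sigma(X_t)\dd W(t),\qquad|\tilde b(t)|\le C(1+\|X_t\|_\infty).
\end{equation}

\begin{lem}\label{supp}
For all $R>0$ and $\eta\in(0,a)$, the events $\{X>R\text{ on }[\eta,a]\}$ and $\{X<-R\text{ on }[\eta,a]\}$ have positive probability.
\end{lem}

\begin{proof}
We may take $R>|\xi(0)|$. Let $\varsigma$ be the minimum of $a$ and the exit time of $X$ from $(-R-2,R+2)$. Up to $\varsigma$ the ratio $\tilde b/\sigma$ is bounded. By the Girsanov theorem, under an equivalent measure $X=\xi(0)+M$ on $[0,\varsigma]$, where $M$ is a continuous martingale with $\sigma_0^2\le\dd\langle M\rangle/\dd t\le\sigma_1^2$. Write $M=B(\langle M\rangle)$ with a Brownian motion $B$. With positive probability, $\xi(0)+B$ stays in $(-R-1,R+1)$ on $[0,\sigma_1^2a]$ and exceeds $R$ on $[\sigma_0^2\eta,\sigma_1^2a]$. Then $\varsigma=a$ and $X>R$ on $[\eta,a]$. The other event is treated in the same way.
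\end{proof}

We use the grids
\[
\delta:=a2^{-i}\quad(i\in\mathbb N),\qquad r:=\sqrt\delta,\qquad t_k:=k\delta .
\]
Sums over grid indices run over $0\le k<2^i$. Constants do not depend on $r$ unless we indicate it. Set
\[
\Delta_kx:=x(\tau+t_{k+1})-x(\tau+t_k),
\]
\[
A_k:=\int_{t_k}^{t_{k+1}}\sigma(X_t)\dd W(t),\qquad B_k:=\int_{\tau+t_k}^{\tau+t_{k+1}}\sigma(X_t)\dd W(t).
\]
These are martingale differences for the filtrations $\{\F_{t_k}\}$ and $\{\F_{\tau+t_k}\}$ respectively. Both remain so after multiplication by bounded $\F_{t_k}$-measurable factors. By \eqref{sde} and \eqref{ito},
\begin{equation}\label{inc}
\begin{split}
X(t_{k+1})-X(t_k)&=A_k+O(\delta X^*),\\
\Delta_kX&=g(X(t_{k+1}))-g(X(t_k))+B_k+O(\delta X^*).
\end{split}
\end{equation}

\begin{lem}\label{occ}
Fix $z_*\in\R$ and $R>0$. Let $I_k:=1_{\{|X(t_k)-z_*|\le Rr\}}$ and $N:=\sum_kI_k$. Then
\[
S_r:=rN+\sum_kI_k|\Delta_kX|
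\]
satisfies $\sup_r\|S_r\|_q<\infty$ for every $q\in[1,\infty)$.
\end{lem}

\begin{proof}
Let $\psi(z):=((z-z_*)^2+r^2)^{1/2}$. Since $|\psi'|\le1$, $\psi''>0$ and $\sigma\ge\sigma_0$, the It\^o formula shows that $\int_0^a\psi''(X(t))\dd t$ is bounded in $L^q$, uniformly in $r$.

Let $I_k'$ be the indicator of the event that $|\int_{t_k}^t\sigma(X_s)\dd W(s)|\le2\sigma_1r$ for all $t\in[t_k,t_{k+1}]$. Suppose that $rX^*\le1$ and $I_kI_k'=1$. Then $|X-z_*|\le Cr$ on $[t_k,t_{k+1}]$, so $\psi''(X)\ge1/(Cr)$ there. If instead $rX^*>1$, then $rN\le a/r\le aX^*$. In both cases
\[
r\sum_kI_kI_k'\le C\int_0^a\psi''(X(t))\dd t+aX^* .
\]
The maximal inequality gives $\E(I_k'|\F_{t_k})\ge3/4$. The dual form of Doob's inequality states that $\|\sum_k\E(Y_k|\F_{t_k})\|_q\le q\|\sum_kY_k\|_q$ for $Y_k\ge0$. Taking $Y_k=rI_kI_k'$, we obtain $\|rN\|_q\le C$.

Next, by \eqref{inc},
\[
\sum_kI_k|\Delta_kX|\le N^{1/2}\Big\{\Big(\sum_kI_kA_k^2\Big)^{1/2}+\Big(\sum_kI_kB_k^2\Big)^{1/2}\Big\}+C\delta NX^* .
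\]
The Burkholder--Davis--Gundy inequalities, first in discrete and then in continuous time, give
\[
\Big\|\Big(\sum_kI_kA_k^2\Big)^{1/2}\Big\|_{2q}\le C\Big\|\sum_kI_kA_k\Big\|_{2q}\le C\|(\delta N)^{1/2}\|_{2q}\le Cr^{1/2},
\]
and likewise for $B_k$. Since $\|N^{1/2}\|_{2q}\le Cr^{-1/2}$, the lemma follows.
\end{proof}

\begin{thm}\label{corner}
Let {\rm(A1)--(A3)} hold. Suppose that at some point $z_*$ the left and right derivatives of $g$ exist and are different. If $d$ controls oscillations, then $\P_\xi\notin T_p(C)$ under $d$, for all $p>1$ and $C>0$.
\end{thm}

\begin{proof}
Suppose that $T_p$ holds. We may assume $p\le2$. We shall deduce that
\[
F(X):=\int_0^a1_{\{X(t)>z_*\}}\dd t
\]
is almost surely constant. This contradicts Lemma \ref{supp} with $\eta=a/3$ and $R>|z_*|$.

({\bf1}) \emph{Approximation of $F$.} There are $c_0\in\R$ and $c_1\ne0$ such that
\begin{equation}\label{exp}
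|g(z_*+z)-g(z_*)-c_0z-c_1|z||\le|z|\,\epsilon(|z|),\qquad z\in\R,
\end{equation}
where $\epsilon$ is bounded and non-decreasing, with $\epsilon(0+)=0$. Let $m(z):=\E|z+Z|-|z|$ with $Z$ standard normal. This function is Lipschitz and not constant, so there is $\phi\in C_c^\infty(\R)$ with $c_1\int m\phi'=1$. Put
\[
\chi(z):=c_1\int_{-\infty}^zm\phi',\qquad
\Theta(z,v,s):=\chi(z/s)-\phi(z/s)\,v/s,\quad s\in[\sigma_0,\sigma_1],
\]
and define
\[
F_r(x):=\delta\sum_k\Theta\Big(\frac{x(t_k)-z_*}{r},\frac{\Delta_kx}{r},\sigma(x_{t_k})\Big),\qquad x\in\X .
\]
Choose $R$ with $\operatorname{supp}\phi\subset[-R/\sigma_1,R/\sigma_1]$, and use the notation of Lemma \ref{occ}. For $|z|>R$ we have $\Theta(z,v,s)=1_{\{z>0\}}$. Hence
\[
\Big|F_r(X)-\delta\sum_k1_{\{X(t_k)>z_*\}}\Big|\le CrS_r .
\]
By \eqref{ito} and the occupation times formula, $\{t\le a:X(t)=z_*\}$ is almost surely Lebesgue null. The Riemann sums therefore converge, and
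\begin{equation}\label{conv}
F_r(X)\to F(X)\quad\text{in }L^1\text{ as }r\to0 .
\end{equation}

({\bf2}) \emph{The slope of $F_r$.} Put $s_k:=\sigma(X_{t_k})$, $z_k:=(X(t_k)-z_*)/(rs_k)$ and
\[
\zeta_k:=s_k^{-2}\phi'(z_k)\{c_1rs_km(z_k)-\Delta_kX\},\qquad\zeta^*:=\max_j\Big|\sum_{k<j}\zeta_k\Big| .
\]
Note that $\zeta^*\le\sum_k|\zeta_k|\le CS_r$. All these quantities are Borel functions of the path $X$, and the estimates of this step hold for every path.

The function $\Theta$ is affine in $v$. Its two coefficients are bounded and have bounded Lipschitz gradients. So its first-order Taylor remainder for an increment $h\in\R^3$ is at most $C(1+|v|)\min\{|h|,|h|^2\}$. Moreover,
\[
\partial_z\Theta=s^{-1}\phi'(z/s)\{c_1m(z/s)-v/s\},
\]
\[
|\partial_v\Theta|\le C1_{\{|z|\le R\}},\qquad|\partial_s\Theta|\le C(1+|v|)1_{\{|z|\le R\}} .
\]
Let $y\in\X$, $u:=y-X$ and $d:=d(X,y)<\infty$. Since $\sigma$ is Lipschitz, it follows that
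\begin{equation}\label{taylor}
\begin{split}
|F_r(y)-F_r(X)|&\le\Big|\sum_k\zeta_ku(t_k)\Big|+Cr\sum_kI_k|\Delta_ku|\\
&\quad+CrS_r\|u\|_\infty+C_rX^*\min\{d,d^2\}.
\end{split}
\end{equation}

Fix $n\ge1$. Splitting the $N$ indices with $I_k=1$ into groups of at most $n$, we get
\[
\sum_kI_k|\Delta_ku|\le(N+n)V_n(u).
\]
For $\eta>V_n(u)$, cut $[0,T]$ at the successive times at which $u$ has moved by $\eta$ since the previous cut. There are fewer than $n$ cuts, by the definition of $V_n$. So $u$ is within $\eta$ of a step function that has at most $n$ pieces and is bounded by $\|u\|_\infty$. Letting $\eta\downarrow V_n(u)$ gives
\[
\Big|\sum_k\zeta_ku(t_k)\Big|\le V_n(u)\sum_k|\zeta_k|+2n\|u\|_\infty\zeta^* .
\]
By \eqref{osc} and \eqref{taylor}, Lemma \ref{lin} applies to $F_r$ with
\begin{equation}\label{gam}
\Gamma=C\theta_n(S_r+rn)+C(n\zeta^*+rS_r),
\end{equation}
where $C$ depends on neither $n$ nor $r$.

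({\bf3}) \emph{Cancellation.} We show that $\zeta^*\to0$ in every $L^q$, $q<\infty$. By Lemma \ref{occ}, it suffices to do so in $L^1$. Write
\[
A_k=rs_kZ_k+e_k,\qquad Z_k:=(W(t_{k+1})-W(t_k))/r .
\]
Let $O_\delta$ be the largest oscillation of $X$ over a subinterval of $[-\tau,T]$ of length $\delta$. It tends to $0$ in every $L^q$, by dominated convergence. The It\^o isometry gives $\E\sum_kI_ke_k^2\le C\delta\,\E(NO_\delta^2)$, whence
\begin{equation}\label{ek}
\E\sum_kI_k|e_k|\le C\{\E(rN)\,\E(rNO_\delta^2)\}^{1/2}\to0 .
\end{equation}
On $\{I_k=1\}$, \eqref{inc} and \eqref{exp} give
\[
\Delta_kX-c_1rs_km(z_k)=\tilde A_k+B_k+\tilde e_k,
\]
where
\begin{align*}
\tilde A_k&:=rs_k\{c_0Z_k+c_1(|z_k+Z_k|-|z_k|-m(z_k))\},\\
|\tilde e_k|&\le|e_k|+C\delta X^*+Cr(1+|Z_k|)\,\epsilon\big(Cr(1+|Z_k|)\big).
\end{align*}
The variable $Z_k$ is independent of $\F_{t_k}$. So \eqref{ek}, Lemma \ref{occ} and dominated convergence show that $\E\sum_kI_k|\tilde e_k|\to0$.

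By the definition of $m$, we have $\E(\tilde A_k|\F_{t_k})=0$. Both $\tilde A_k$ and $B_k$ have conditional variance at most $Cr^2$. The factor $s_k^{-2}\phi'(z_k)$ is $\F_{t_k}$-measurable and bounded by $CI_k$. Doob's inequality, applied to the two martingales separately, now gives
\[
\E\zeta^*\le C(r^2\E N)^{1/2}+C\,\E\sum_kI_k|\tilde e_k|\to0 .
\]

({\bf4}) \emph{Conclusion.} Let $r\to0$ with $n$ fixed. By Lemma \ref{lin}, \eqref{conv}, \eqref{gam} and step (3),
\[
\E|F(X)-\E F(X)|\le C\theta_n .
\]
Letting $n\to\infty$ shows that $F(X)$ is almost surely constant.
\end{proof}

\section{TCIs under H\"older Metrics}

We now take additive noise and ask how much smoothness of $g$ restores $T_2$.

\begin{thm}\label{pos}
Let {\rm(A1)--(A3)} hold with $\sigma\equiv1$, and let $g\in C^1(\R)$.
\begin{enumerate}
\item[\rm(a)] There is a modulus $\omega$ such that $\P_\xi\in T_2(C)$ under $d_\omega$ for some $C>0$.
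\item[\rm(b)] If $g'$ is $\gamma$-H\"older on $\R$ with $\gamma\in(0,1]$, and $0<\alpha<\gamma/2$, then $\P_\xi\in T_2(C)$ under $d_\alpha$ for some $C>0$.
\end{enumerate}
\end{thm}

For a continuous path $w$ with $w(0)=0$, let $x=\Phi(w)\in\X$ be the solution of
\begin{equation}\label{path}
x(t)=\xi(0)-g(\xi(-\tau))+g(x(t-\tau))+\int_0^tb(x_s)\dd s+w(t).
\end{equation}
For $\sigma\equiv1$, $\P_\xi$ is the image of the Wiener measure $\mu$ under $\Phi$. For a path $x$ and $0<h\le T$, let $\varpi(x,h):=\sup_{|t-s|\le h}|x(t)-x(s)|$, the supremum being over the whole domain of $x$.

\begin{lem}\label{det}
Under {\rm(A1)--(A3)},
\begin{equation}\label{lip}
\begin{split}
\|\Phi(w)-\Phi(w')\|_\infty&\le C\|w-w'\|_\infty,\\
\varpi(\Phi(w),h)&\le C\{\varpi(w,h)+h(1+\|w\|_\infty)\}.
\end{split}
\end{equation}
In each case of Theorem \ref{pos} there are exponents $0<\alpha\le\beta<1/2$ and a modulus $\omega(h)\ge h^\alpha$ such that
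\begin{equation}\label{loc}
\rho(w,w'):=d_\omega(\Phi(w),\Phi(w'))\le C(1+[w]_\beta+[w']_\beta)\,[w-w']_\beta .
\end{equation}
In case {\rm(b)}, $\alpha$ is the given exponent and $\omega(h)=h^\alpha$.
\end{lem}

\begin{proof}
Let $x:=\Phi(w)$ and $u:=\Phi(w')-x$. The first bound in \eqref{lip} follows from $\kappa<1$ and the Gronwall inequality. It gives $\|x\|_\infty\le C(1+\|w\|_\infty)$. By \eqref{path} and (A3),
\[
\varpi(x,h)\le\kappa\varpi(x,h)+Ch(1+\|w\|_\infty)+\varpi(w,h),
\]
which yields the second bound.

Write $g(x+u)-g(x)=\bar gu$, where $\bar g(t):=\int_0^1g'(x(t)+vu(t))\dd v$. Since $|\bar g|\le\kappa$, \eqref{path} gives
\[
(1-\kappa)\varpi(u,h)\le\|u\|_\infty\{\varpi(\bar g,h)+Ch\}+\varpi(w-w',h).
\]
Put $M:=C(1+[w]_\beta+[w']_\beta)\ge1$. By \eqref{lip}, each path $x+vu$ is bounded by $M$ and satisfies $\varpi(x+vu,h)\le Mh^\beta$. To prove \eqref{loc}, it is enough to show that $\varpi(\bar g,h)\le CM\omega(h)$. In case (b) this holds with $\beta:=\alpha/\gamma$. In case (a) it holds with $\alpha=\beta=1/4$ and
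\[
\omega(h):=h^{1/4}+\sup_{M\ge1}\frac1M\sup\big\{|g'(z)-g'(z')|:|z|,|z'|\le M,\ |z-z'|\le Mh^{1/4}\big\}.
\]
Here $\omega(0+)=0$, because $g'$ is bounded and is uniformly continuous on compact sets.
\end{proof}

\begin{rem}
The restriction $p>1$ in Theorem \ref{corner} is necessary. Under (A1)--(A3) we have $X=\Phi(\int_0^\cdot\sigma(X_s)\dd W(s))$. By \eqref{lip} and a time change, $[X]_\alpha$ has a Gaussian tail for every $\alpha<1/2$. Hence $T_1$ holds under $d_\alpha$, by the integrability criterion \cite[Theorem 2.3]{DGW}.
\end{rem}

Fix $\alpha,\beta,\omega,\rho$ as in Lemma \ref{det}. We regard $\mu$ as a measure on the closure, in $[\cdot]_\beta$, of the Lipschitz paths vanishing at $0$. This is a separable Banach space on which $\rho$ is a continuous pseudo-metric, so $W_{2,\rho}$ satisfies the triangle inequality. By \eqref{lip},
\begin{equation}\label{crude}
\rho(w,w')\le[\Phi(w)-\Phi(w')]_\alpha\le C(1+[w]_\alpha+[w']_\alpha).
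\end{equation}

We use the Schauder expansion $w=\sum_\lambda w_\lambda e_\lambda$. The $e_\lambda$ form an orthonormal basis of the Cameron--Martin space, and under $\mu$ the $w_\lambda$ are independent standard normal variables. Level $j\ge0$ consists of $2^j$ tent functions with non-overlapping supports; we add the linear function to level $0$. If $v$ is a combination of functions of level $j$ with coefficients bounded by $A$, then
\begin{equation}\label{sch}
\|v\|_\infty\le CA2^{-j/2},\qquad\operatorname{Lip}(v)\le CA2^{j/2},\qquad[v]_\alpha\le CA2^{-j(1/2-\alpha)}.
\end{equation}

The next lemma is a transport--variance inequality of the kind studied by Jourdain \cite{J} and Liu \cite{Li}. Its proof uses the linear interpolation of densities, as in Peyre \cite{Pe}.

\begin{lem}\label{chi}
For every probability density $f\in L^2(\mu)$,
\[
W_{2,\rho}^2(f\mu,\mu)\le C\mu((f-1)^2).
\]
\end{lem}

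\begin{proof}
Let $\mathcal R(w):=1+[w]_\beta$. By Fernique's theorem, $\mu(e^{c\mathcal R^2})<\infty$ for some $c>0$. Let $\varphi$ be a $C_b^1$ function of finitely many coordinates. The entropy inequality and the Gaussian log-Sobolev inequality give
\begin{equation}\label{wt}
c\mu(\mathcal R^2\varphi^2)\le\operatorname{Ent}_\mu(\varphi^2)+\mu(\varphi^2)\log\mu(e^{c\mathcal R^2})\le C\mu(\varphi^2+|\nabla\varphi|^2).
\end{equation}

Suppose first that $f$ is a $C_b^\infty$ function of finitely many coordinates, with $\inf f>0$. Let $Q_t$ and $\mathcal L$ be the Ornstein--Uhlenbeck semigroup and generator in these coordinates. Put
\[
U:=\int_0^\infty(Q_tf-1)\dd t,\qquad v:=\nabla U=\int_0^\infty e^{-t}Q_t\nabla f\,\dd t .
\]
Then $v\in C_b^\infty$ and $\mathcal LU=1-f$. Applying \eqref{wt} to the components of $v$ and using the integrated Bochner formula, we get
\begin{equation}\label{boch}
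\mu(\mathcal R^2|v|^2)\le C\mu(|\nabla U|^2+\|\nabla^2U\|_{HS}^2)=C\mu((f-1)^2).
\end{equation}

Let $f_s:=(1-s)f+s$ for $s\in[0,1]$, so that $\partial_sf_s=\mathcal LU$ and $f_s\ge s$. This is the continuity equation for the bounded Lipschitz field $-v/f_s$. Hence the flow $w^s$ of this field, which leaves the other coordinates fixed, carries $f\mu$ to $f_s\mu$. The Cameron--Martin norm dominates $[\cdot]_\beta$. So \eqref{loc}, applied along fine partitions of $[0,1]$, gives
\[
\rho(w^0,w^1)\le C\int_0^1\big(\mathcal R|v|/f_s\big)(w^s)\dd s .
\]
By the Minkowski inequality,
\[
W_{2,\rho}(f\mu,\mu)\le C\int_0^1\mu(\mathcal R^2|v|^2/f_s)^{1/2}\dd s\le2C\mu(\mathcal R^2|v|^2)^{1/2}.
\]
Together with \eqref{boch}, this proves the claim for such $f$, with a constant independent of the number of coordinates.

A general $f$ is an $L^2$ limit of such densities $f_n$. Leaving the common mass in place and using \eqref{crude}, we get $W_{2,\rho}^2(f\mu,f_n\mu)\le2\mu(\rho(0,\cdot)^2|f-f_n|)\to0$.
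\end{proof}

An inequality of this type does not by itself imply $T_2$, even together with a Gaussian tail; see Gozlan \cite{G}. The next lemma deals with the large values of the density.

\begin{lem}\label{ker}
For every $L\ge1$ there is a Markov kernel $K_L$ such that
\begin{enumerate}
\item[\rm(a)] $(\varphi\mu)K_L\le(\mu(\varphi)+3e^{-L})\,\mu$ whenever $0\le\varphi\le e^L$;
\item[\rm(b)] $\int\rho^2(w,w')K_L(w,\dd w')\le CL$ for $\mu$-a.e.\ $w$, with $C$ independent of $L$.
\end{enumerate}
\end{lem}

\begin{proof}
For an index $\lambda$ of level $j$, put $\ell_\lambda:=2L(j+1)$. Call $\lambda$ \emph{large} for $w$ if $w_\lambda^2>2\ell_\lambda$. Note that
\begin{equation}\label{sum}
\sum_\lambda e^{-\ell_\lambda}\le\sum_{j\ge0}(2e^{-2L})^{j+1}\le3e^{-2L}.
\end{equation}
By the Borel--Cantelli lemma, almost every $w$ has finitely many large indices. If $w$ has none, or infinitely many, put $K_L(w,\cdot):=\mu$. Otherwise choose the large index $\lambda$ that maximizes the slope $2^{j/2}|w_\lambda|$, breaking ties by a fixed order. Let $K_L(w,\cdot)$ be the unit mass at the path $w'$ obtained by replacing $w_\lambda$ with
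\[
w'_\lambda:=\operatorname{sgn}(w_\lambda)\,(w_\lambda^2-2\ell_\lambda)^{1/2}.
\]

(a) The map $z\mapsto\operatorname{sgn}(z)(z^2-2\ell)^{1/2}$ sends the standard normal law, restricted to $\{z^2>2\ell\}$, to a measure whose density with respect to that law is $e^{-\ell}|z|(z^2+2\ell)^{-1/2}\le e^{-\ell}$. So the part of $\mu$ on which $\lambda$ is chosen has image at most $e^{-\ell_\lambda}\mu$. Summing over $\lambda$ and using \eqref{sum} proves (a).

(b) By \eqref{sch}, the part of the expansion of $w$ over the indices that are not large has $[\cdot]_\alpha$ norm at most $C\sqrt L$. If there is no large index, (b) follows from \eqref{crude}.

Otherwise write the maximal slope as $\sqrt L\,Q$, so that $Q>2$. A large index of level $i$ has slope greater than $2^{1+i/2}\sqrt L$, and so $i+1\le2\log_2Q$. By \eqref{sch}, the parts of $w$ and $w'$ over the indices large for $w$ have Lipschitz constant at most $C\sqrt L\,Q\log Q$. Also $|w_\lambda-w'_\lambda|\le2\ell_\lambda/|w_\lambda|$, whence
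\[
\|w-w'\|_\infty\le\frac{C\ell_\lambda}{2^{j/2}|w_\lambda|}\le C\sqrt L\,Q^{-1}\log Q .
\]
Put $u:=\Phi(w')-\Phi(w)$. The two bounds in \eqref{lip} give
\[
\varpi(u,h)\le C\sqrt L\min\{Q^{-1}\log Q,\ h^\alpha+hQ\log Q\}.
\]
Since $\min\{Q^{-1},hQ\}\le h^\alpha Q^{2\alpha-1}$ and $\alpha<1/2$, we conclude that
\[
\rho(w,w')\le[u]_\alpha\le C\sqrt L\,(1+Q^{2\alpha-1}\log Q)\le C\sqrt L .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{pos}]
The idea of treating the bounded and unbounded parts of the density separately goes back to Cattiaux and Guillin \cite{CG}; see also \cite{CGW}. Let $H:=H(\nu|\P_\xi)<\infty$ and $f:=(\dd\nu/\dd\P_\xi)\circ\Phi$. Then
\[
W_{2,d_\omega}(\nu,\P_\xi)\le W_{2,\rho}(f\mu,\mu),\qquad H=\mu(\Lambda(f)),
\]
where $\Lambda(s):=s\log s-s+1\ge0$. We have $(s-1)^2\le C\Lambda(s)$ for $s\le e^2$, and $2s\le s\log s\le2\Lambda(s)$ for $s\ge e^2$.

Split $\mathcal A:=\{f>e^2\}$ into the sets $\mathcal A_n:=\{2^{n-1}<\log f\le2^n\}$, $n\ge2$. Move the mass $f1_{\mathcal A_n}\mu$ by the kernel $K_{2^n}$, and leave $f1_{\mathcal A^c}\mu$ in place. By Lemma \ref{ker}(a), the result is $\tilde f\mu$ with $\tilde f=f1_{\mathcal A^c}+\varphi$, where
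\[
0\le\varphi\le\mu(f1_{\mathcal A})+3\sum_{n\ge2}e^{-2^n}\le2,\qquad\mu(\varphi)=\mu(f1_{\mathcal A})\le H .
\]
By Lemma \ref{ker}(b),
\[
W_{2,\rho}^2(f\mu,\tilde f\mu)\le C\sum_{n\ge2}2^n\mu(f1_{\mathcal A_n})\le2C\mu(1_{\mathcal A}f\log f)\le4CH .
\]
Finally,
\[
\mu((\tilde f-1)^2)\le2\mu((f-1)^21_{\mathcal A^c})+2\mu(\mathcal A)+4\mu(\varphi)\le CH .
\]
Lemma \ref{chi} and the triangle inequality complete the proof.
\end{proof}

Conversely, a TCI under $d_\alpha$ forces $g'$ to have smoothness of order $2\alpha$ in the mean.

\begin{thm}\label{nec}
Let {\rm(A1)--(A3)} hold with $\sigma\equiv1$, and let $\alpha\in(0,1/2)$. Suppose that $\P_\xi\in T_p(C)$ under $d_\alpha$ for some $p>1$ and $C>0$. Then for every $R>0$ there is $C_R>0$ such that
\[
\int_{-R}^R|g'(z+h)-g'(z)|\,\dd z\le C_R|h|^{2\alpha},\qquad|h|\le1 .
\]
\end{thm}

\begin{proof}
We may assume $p\le2$. Fix $R>3$, on which constants may now depend, and use the grids of Section 2 with $i\ge6$. Let $P_t$ be the transition semigroup of Brownian motion. The function $m_r:=P_\delta g-g$ is Lipschitz, and $|m_r|\le r$. Let $\mathcal T_r$ be the set of smooth $\phi$ supported in $[-R,R]$ with $|\phi|\le1$ and $|\phi'|\le1/r$. Put
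\[
D_r:=\sup_{\phi\in\mathcal T_r}\int\phi'm_r=\sup_{\phi\in\mathcal T_r}\Big|\int\phi\,(P_\delta g'-g')\Big|<\infty .
\]
In the first two steps we prove
\begin{equation}\label{Dr}
D_r\le Cr^{2\alpha}.
\end{equation}

({\bf1}) We may suppose that $D_r\ge r$. Choose $\phi\in\mathcal T_r$ with $\int\phi'm_r\ge D_r/2$, and put
\[
\chi(z):=\int_{-\infty}^z\phi'm_r,\qquad F(x):=\delta\sum_k\{\chi(x(t_k))-\phi(x(t_k))\Delta_kx\}.
\]
Given $z$, take a smooth $\psi$ with values in $[0,1]$ and $|\psi'|\le1/r$, equal to $1$ on $(-\infty,z]$ and to $0$ on $[z+2r,\infty)$. Then $\phi\psi/2\in\mathcal T_r$ and $|\chi(z)-\int(\phi\psi)'m_r|\le4r$. Hence $|\chi|\le6D_r$.

Let $\eta:=a/64$, which is a grid point. On the first event of Lemma \ref{supp}, the sum $\delta\sum_k\chi(X(t_k))$ is at least $(a-\eta)D_r/2-6\eta D_r$. On the second it is at most $6\eta D_r$. These bounds differ by at least $aD_r/4$, and the two events do not depend on $r$. Since $\E|\Delta_kX|\le Cr$, we obtain
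\begin{equation}\label{low}
D_r\le C\,\E|F(X)-\E F(X)|+Cr .
\end{equation}

({\bf2}) Let $u:=y-X$ and $d:=[u]_\alpha$. As in \eqref{taylor},
\[
|F(y)-F(X)|\le\Big|\sum_k\zeta_ku(t_k)\Big|+a\delta^\alpha d+C_\phi X^*\min\{d,d^2\},
\]
where now $\zeta_k:=\delta\phi'(X(t_k))\{m_r(X(t_k))-\Delta_kX\}$. Here $A_k$ and $B_k$ are Brownian increments, and \eqref{inc} gives
\[
\Delta_kX-m_r(X(t_k))=\{g(X(t_k)+A_k)-P_\delta g(X(t_k))\}+B_k+O(\delta X^*).
\]
The first two terms are martingale differences, each for its own filtration, with $L^{p'}$ norms at most $Cr$. Let $\mathcal I$ be a block of $\ell$ consecutive indices, so that $\ell\delta\le a$. Burkholder's inequality gives
\[
\Big\|\sum_{k\in\mathcal I}\zeta_k\Big\|_{p'}\le C\delta\sqrt\ell+C\ell\delta r\le C\delta\sqrt\ell .
\]

Put $k(j):=2^j\lfloor k2^{-j}\rfloor$. Since $u(0)=0$,
\[
u(t_k)=\sum_{j=0}^{i-1}\{u(t_{k(j)})-u(t_{k(j+1)})\}.
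\]
The $j$th term is bounded by $(2^j\delta)^\alpha d$. As a function of $k$, it is constant on each of the $a/(2^j\delta)$ dyadic blocks of length $2^j$. Let $\mathcal D_j$ be the family of these blocks. Then Lemma \ref{lin} applies with
\[
\Gamma:=a\delta^\alpha+\sum_{j=0}^{i-1}(2^j\delta)^\alpha\sum_{\mathcal I\in\mathcal D_j}\Big|\sum_{k\in\mathcal I}\zeta_k\Big|,
\]
and $\|\Gamma\|_{p'}\le C\delta^\alpha\sum_{j\ge0}2^{j(\alpha-1/2)}\le Cr^{2\alpha}$. With \eqref{low}, this proves \eqref{Dr}.

({\bf3}) Write $\delta_i,r_i$ for $\delta,r$, and let $f_i:=P_{\delta_i}g'-P_{2\delta_i}g'$. Let $J:=[-R+2,R-2]$, and take a measurable $\varphi$ with $|\varphi|\le1_J$. Let $\phi_0$ be either $P_{\delta_i}\varphi$ or $r_i(P_{\delta_i}\varphi)'$. In both cases
\[
|\phi_0|+r_i|\phi_0'|\le C,\qquad\int_{|z|\ge R-1}|\phi_0|\le Cr_i .
\]
Multiply $\phi_0$ by a fixed smooth cut-off that equals $1$ on $[-R+1,R-1]$ and is supported in $[-R,R]$. Then \eqref{Dr} gives $|\int\phi_0(P_{\delta_i}g'-g')|\le Cr_i^{2\alpha}$. Since $P_{\delta_i}$ is symmetric, taking the supremum over $\varphi$ yields
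\[
\|f_i\|_{L^1(J)}+r_i\|f_i'\|_{L^1(J)}\le Cr_i^{2\alpha}.
\]
Now $g'=P_{\delta_5}g'+\sum_{i\ge6}f_i$ in $L^1(J)$. Therefore, for $|h|\le1$,
\[
\int_{-R+3}^{R-3}|g'(z+h)-g'(z)|\dd z\le C|h|+C\sum_{i\ge6}r_i^{2\alpha}\min\{1,|h|/r_i\}\le C|h|^{2\alpha}.
\]
As $R$ is arbitrary, the proof is complete.
\end{proof}

The first example shows that both parts of Theorem \ref{pos} are sharp on the H\"older scale.

\begin{exa}\label{weier}
Let $\sigma\equiv1$, let $b$ and $\xi$ be Lipschitz, and take
\[
g(z):=\sum_{j\ge1}a_j2^{-j}\sin(2^jz),\qquad a_j\ge0,\quad\sum_ja_j<1 .
\]
Then $g\in C^1$, (A1) holds, and
\[
\int_0^{2\pi}\{g'(z)-g'(z+\pi2^{-j})\}\cos(2^jz)\,\dd z=2\pi a_j .
\]
By Theorem \ref{nec}, $T_p$ under $d_\alpha$ with $p>1$ and $\alpha<1/2$ requires $a_j=O(2^{-2\alpha j})$.

If $a_j=\ep2^{-\gamma j}$ with $\gamma\in(0,1)$ and $\ep>0$ small, then $g'$ is a $\gamma$-H\"older Weierstrass function. So $T_2$ holds under $d_\alpha$ for $\alpha<\gamma/2$, while every $T_p$ with $p>1$ fails for $\alpha>\gamma/2$. If $a_j=1/(2j^2)$, then $T_2$ holds under some $d_\omega$ but under no H\"older metric.
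\end{exa}

The second example measures how badly $T_2$ fails at a corner.

\begin{exa}\label{rate}
Let $\kappa\in(0,1)$ and $\alpha\in(0,1/2)$, and consider
\[
\dd[X(t)-\kappa|X(t-1)|]=\dd W(t),\quad t\in[0,2],\qquad X_0=0 .
\]
Let $\P_0$ be the law of $X$, and put $\Psi(h):=\sup\{W^2_{2,d_\alpha}(\nu,\P_0):H(\nu|\P_0)\le h\}$. Then
\begin{equation}\label{power}
\lim_{h\to0}\frac{\log\Psi(h)}{\log h}=\max\Big\{\frac12,\,1-2\alpha\Big\}.
\end{equation}
\end{exa}

\begin{proof}[Proof of \eqref{power}]
({\bf1}) \emph{Upper bound.} Let $H:=H(\nu|\P_0)\le h\le1$ and $\beta\in(\alpha,1/2)$. Since $[X]_\beta$ has a Gaussian tail, the entropy inequality gives $\nu([\cdot]_\beta^2)\le C$. We also have $[u]_\alpha\le(2\|u\|_\infty)^{1-\alpha/\beta}[u]_\beta^{\alpha/\beta}$. So $T_2$ under the uniform metric and the H\"older inequality yield $\Psi(h)\le Ch^{1-\alpha/\beta}$.

The weighted Pinsker inequality of Bolley and Villani \cite{BV} states that, for $\varphi\ge0$,
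\[
\int\varphi\,\dd|\nu-\P_0|\le\Big(\frac32+\log\P_0(e^{2\varphi})\Big)\Big(\sqrt H+\frac H2\Big).
\]
Take for $\varphi$ a small multiple of $[\cdot]_\alpha^2$. Since $W^2_{2,d_\alpha}(\nu,\P_0)\le2\int[\cdot]_\alpha^2\,\dd|\nu-\P_0|$, we get $\Psi(h)\le C\sqrt h$. Letting $\beta\uparrow1/2$, we see that the lower limit of the ratio in \eqref{power} is at least $\max\{1/2,1-2\alpha\}$.

({\bf2}) \emph{Good paths.} For $t\in[0,1]$ we have $X(t)=W(t)$ and $X(1+t)=W(1+t)+\kappa|W(t)|$. For $n\ge1$, cut each of the $2^n$ closed dyadic intervals $J\subset[0,1]$ of length $2^{-n}$ into $n^2$ cells of length $l_n:=2^{-n}n^{-2}$. Let $U_J(x)$ and $U'_J(x)$ be $2^{n/2}$ times the vectors of increments of $x$ over the cells of $J$ and of $J+1$ respectively. Call $x$ \emph{$n$-good} if
\begin{enumerate}
\item[(a)] $|U_J(x)|\le2$ and $|U'_J(x)|\le4$ for all $J$;
\item[(b)] $s\langle U_J(x),U'_J(x)\rangle\ge\kappa/2$ whenever $x$ has constant sign $s=\pm1$ on $J$;
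\item[(c)] at most $3n^22^{n/2}$ of the intervals $J$ contain a zero of $x$.
\end{enumerate}
The vectors $nU_J(W)$ and $nU'_J(W)$ are independent and standard normal in $\R^{n^2}$. We always have $|U'_J(X)|\le\kappa|U_J(W)|+|U'_J(W)|$, and in the situation of (b) we have $U'_J(X)=s\kappa U_J(W)+U'_J(W)$. By Bernstein's inequality, (a) or (b) fails for $X$ with probability at most $C2^ne^{-cn^2}$, for some $c>0$.

For (c), let $\varsigma_0:=0$, and let $\varsigma_{j+1}$ be the first zero of $W$ in $[\varsigma_j+2^{-n},\infty)$. Given the past up to $\varsigma_j$, the probability that $\varsigma_{j+1}>\varsigma_j+1$ is $\frac2\pi\arcsin2^{-n/2}$. So more than $n^22^{n/2}$ of the $\varsigma_j$ lie in $[0,1]$ with probability at most $Ce^{-cn^2}$. The intervals $[\varsigma_j,\varsigma_j+2^{-n}]$ cover the zeros, and each meets at most three intervals $J$.

Let $n_0(x)$ be the least positive integer such that $x$ is $n$-good for all $n\ge n_0(x)$. By these estimates, $K:=2^{n_0}$ has all moments under $\P_0$.

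({\bf3}) \emph{Lower bound.} Put
\[
F(x):=\int_0^11_{\{x(t)>0\}}\dd t,\qquad\ep_n:=\kappa\,l_n^{1/2-\alpha}/6 .
\]
Let $x,y$ be $n$-good, with $d:=d_\alpha(x,y)<\ep_n$. Both $|U_J(x-y)|$ and $|U'_J(x-y)|$ are at most $l_n^{\alpha-1/2}d$. By (a), the inner products in (b) for $x$ and for $y$ differ by less than $\kappa$. Hence $x$ and $y$ have the same sign on every $J$ on which neither vanishes, and (c) gives
\[
|F(x)-F(y)|\le6n^22^{-n/2}.
\]

Fix $0<\vartheta<\min\{2,1/(1-2\alpha)\}$. Then $n^22^{-n/2}\le C\ep_{n+1}^\vartheta$ and $\ep_n^{-\vartheta}\le C2^n$. Let $x\ne y$ be paths for which $n_*:=\max\{n_0(x),n_0(y)\}$ is finite. If $d<\ep_{n_*}$, apply the last bound with the $n\ge n_*$ for which $\ep_{n+1}\le d<\ep_n$. Otherwise use $|F(x)-F(y)|\le1\le(d/\ep_{n_*})^\vartheta$. In both cases
\[
|F(x)-F(y)|\le C\{K(x)+K(y)\}\,d_\alpha(x,y)^\vartheta .
\]

Under $\P_0$, $F$ has the arcsine law, with mean $1/2$ and variance $1/8$. For $h\le1$, let $\nu:=\{1+\sqrt h\,(F-1/2)\}\P_0$. Then $H(\nu|\P_0)\le h$ and $\nu\le2\P_0$. Integrating the last inequality against couplings of $\nu$ and $\P_0$, and using the H\"older inequality with $\vartheta<2$, we obtain
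\[
\sqrt h/8=\nu(F)-\P_0(F)\le C\,W_{2,d_\alpha}^\vartheta(\nu,\P_0).
\]
Thus $\Psi(h)\ge h^{1/\vartheta}/C$. Letting $\vartheta$ increase to $\min\{2,1/(1-2\alpha)\}$ proves \eqref{power}.
\end{proof}

\begin{rem}
The bound $\Psi(h)\le C\sqrt h$ uses only a Gaussian tail. So for $\alpha\ge1/4$ the law in Example \ref{rate} has the worst exponent that $T_1$ allows, although it satisfies $T_2$ under the uniform metric.
\end{rem}

\begin{rem}
Let (A1)--(A3) hold with $\sigma\equiv1$, and let $g$ be convex or piecewise $C^1$. Theorems \ref{corner} and \ref{pos} then give a characterization: $\P_\xi$ satisfies $T_2$ under some metric that controls oscillations if and only if $g\in C^1$.
\end{rem}

\begin{rem}
We do not decide the endpoint $\alpha=\gamma/2$, nor whether Theorem \ref{pos} extends to multiplicative noise. Our counterexamples use a point delay. They fall under \cite[Theorem 2.3]{BY}, but not under the integral condition on $G$ in \cite[Theorem 2.1]{BY}.
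\end{rem}

\end{document}
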